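# Sharp Error Bounds for Adaptive Learning Rates Under Mixing Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the two-level stochastic gradient scheme proposed by Qian, Yin, and Zhang for training deep filters. We determine the worst-case error when the learning rate is computed from the same dependent data that drive the weights. Assume Lipschitz gradients, Lyapunov drift and growth conditions, and $\phi$-mixing noise with $\sum_n\phi(n)/n<\infty$. Let the learning rate stay within a fixed factor of a small number $\rho$ and take a large number $m$ of steps, on average, to move by its own size. Then the long-run mean of the Lyapunov function is at most of order $\rho+m^{-2}(1+\sum_{n\le m}\phi(n)/\sqrt n)^2$. For stationary noise, a nondegenerate minimizer, and bounded rate updates at the ends of epochs, this improves to $\rho+m^{-2}(1+\sum_{n\le m}\phi^2(n))$. Both orders are attained for every such $\phi$. With the weights frozen, we also obtain an explicit rate of convergence for the learning rate recursion, without stationarity or summability of $\phi$.**

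***Index Terms*—Adaptive learning rate, deep filtering, mixing, stochastic approximation (SA).**

## I. Introduction

This article determines how much accuracy a stochastic gradient scheme can lose when its learning rate (LR) is adapted to dependent data. An LR computed from past observations is correlated with the noise that it will multiply, and this creates a bias. We find the exact worst-case order of that bias.

The question comes from deep filtering. Qian, Yin, and Zhang [1] train a neural network to estimate the state of a partially observed switching diffusion. The weights follow a stochastic gradient recursion, and a finite-difference recursion updates the LR once per epoch. Their analysis has two main results. Under stationary noise with summable $\phi$-mixing coefficients, the interpolated LRs converge weakly to the solution of a differential equation [1, Th. 6]. For a constant LR $\rho_n$, and sufficiently late in an epoch, a Lyapunov function of the weights has mean $O(\rho_n)$ [1, Th. 10]. The second result is passed to random LRs by conditioning on them [1, Remark 12]. Such conditioning need not preserve the noise assumptions when both recursions use the same data.

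### A. Dependent Noise

Classical SA theory handles dependence by perturbed test functions or Poisson equations [2], [3]. Finite-time bounds for Markov noise and deterministic steps appear in [4], and optimal dependence on the mixing time is obtained in [5]. For $\phi$-mixing data, Liu *et al.* [6] use growing batches, and their mean square bound contains an extra power of the mixing coefficient. Fort *et al.* [7] treat averaged mirror descent with prescribed steps under polynomial forgetting.

The usual estimate for the conditional mean of $n$ noise terms is $O(1+\sum_{k\le n}\phi(k))$; see, e.g., [8]. It is too large to give the correct bias. Under $\sum_k\phi(k)/k<\infty$, we replace it by $O(1+\sum_{k\le n}\phi(k)/\sqrt k)$.

### B. Adaptive LRs

Tuning the step by a second SA recursion goes back at least to [3] and [9]. Stochastic methods of hypergradient type are analyzed in [10]. Dorfman and Levy [11] combine AdaGrad with a multilevel gradient estimator for Markov data. These works study particular rules. To our knowledge, matching bounds in terms of the speed of adaptation and the mixing rate have not been given.

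Our contributions are as follows.

1. We extend the error bound of [1] from constant LRs to all data-dependent LRs of a given size and speed, uniformly across epochs and in all moments (Theorem 4).
2. We show that the two resulting orders are exact whenever $\sum_n\phi(n)/n<\infty$ (Theorem 7). For updates at the ends of epochs, the worst case is attained by the LR recursion of [1] itself.
3. We make [1, Th. 6] quantitative and weaken $\sum_n\phi(n)<\infty$ to $\sum_n\phi(n)/n<\infty$ (Theorem 3). For the finite-difference width suggested in [1], no mixing rate is needed.

Section II gives the algorithm and the noise estimates. Section III contains the convergence and error bounds, and Section IV the matching examples. Section V discusses the scope of the results. The Appendix holds the remaining proofs.

## II. Estimation of Network Parameters

The weights $\theta_k\in\mathbb R^d$ satisfy

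$$\theta_{k+1}=\theta_k-\gamma_k\nabla J(\theta_k,\xi_k).\tag{1}$$

In [1], $\gamma_k=\rho_n$ during the $n$th epoch $n\ell\le k<(n+1)\ell$, and

$$\rho_{n+1}=\rho_n-\varepsilon\widehat G_n,\qquad 
\widehat G_n=\frac{\chi_n(\rho_n+\delta,\zeta_n^+)-\chi_n(\rho_n-\delta,\zeta_n^-)+\varpi_n}{2\delta}.\tag{2}$$

Let $\{\mathcal F_k\}$ be a filtration such that $\theta_k$ and $\gamma_k$ are $\mathcal F_k$-measurable. Write $\mathbb E_k$, $P_k$, and $\|\cdot\|_{p,k}$ for the conditional expectation, probability, and $L^p$ norm. We use the following conditions.

**(A1)** Each $\xi_k$ takes values in a Polish space and is $\mathcal F_{k+1}$-measurable. There is a nonincreasing sequence $\phi(n)\in[0,1]$, tending to zero, such that for $k\ge0$ and $n\ge1$,

$$|P_k(B)-P(B)|\le\phi(n)\quad\text{a.s., for all }B\in\sigma\{\xi_j:j\ge k+n\}.$$

**(A2)** The sequence $\{\xi_k:k\in\mathbb Z\}$ is stationary, and $\mathcal F_k$ is generated by $\{\xi_j:j<k\}$ and a fixed $\sigma$-algebra independent of $\xi$.

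Condition (A2) is imposed only where stated. Data used to choose the LR may be included as coordinates of $\xi_k$. With our indexing, $\phi\equiv0$ allows one-dependent noise. Define

$$b(m)=\frac1m\Big(1+\sum_{n\le m}\frac{\phi(n)}{\sqrt n}\Big),\qquad 
b_*(m)=\frac1m\Big(1+\sum_{n\le m}\phi^2(n)\Big)^{1/2},$$

$$h(x)=\exp\Big(C_0\sum_{n\le x}\frac{\phi(n)}n\Big),$$

where $C_0\ge2$ is an absolute constant fixed in the Appendix. We have $b^2(m)\le9/m$, $h(2x)\le Kh(x)$, and $h(x)=x^{o(1)}$. Moreover, $h$ is bounded if

$$\sum_n\phi(n)/n<\infty.\tag{3}$$

For example, (3) holds if $\phi(n)=O((\log n)^{-a})$ with $a>1$. It is weaker than Ibragimov's condition $\sum_j\phi^{1/2}(2^j)<\infty$ [12].

Throughout, $C$ is an absolute constant. The constant $K$ may depend on $\phi$, the constants in the conditions, and the fixed numbers $d,p,\kappa,T$. It never depends on $\rho,m,\ell,q,\varepsilon,\delta$, the time index, or the LR rule.

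Let $\mathcal C$ be the set of sequences $f=(f_j)$ of real Borel functions with $|f_j|\le1$ and $\mathbb Ef_j(\xi_j)=0$. Put $S[s,t)=\sum_{s\le j<t}f_j(\xi_j)$.

*Proposition 1:* Assume (A1). Let $f\in\mathcal C$, $k\ge0$, $n\ge1$, and $p\ge2$.

a) Almost surely,

$$\|S[k,k+n)\|_{p,k}\le K\sqrt{nh(n)},\qquad |\mathbb E_kS[k,k+n)|\le K\sqrt{h(n)}\,nb(n).$$

These bounds also hold when $f$ depends on an $\mathcal F_k$-measurable parameter.

b) If (A2) and (3) hold and all $f_j$ equal one nonrandom function, then

$$\|\mathbb E_kS[k,k+n)\|_2\le Knb_*(n).$$

The proof is in the Appendix. We next specify the admissible LRs. Fix $\kappa\ge1$, and let $m,\ell,q$ be positive integers.

*Definition 2:* The class $\mathcal R(\rho,m)$ consists of the adapted sequences satisfying

$$\rho\le\gamma_k\le\kappa\rho,\qquad \mathbb E_k\sum_{j=k+1}^{k+m}|\gamma_j-\gamma_{j-1}|\le\kappa\rho\quad\text{for all }k.$$

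The class $\mathcal R_*(\rho,\ell,q)$ consists of the adapted sequences that take a constant value $\rho_n\in[\rho,\kappa\rho]$ on each epoch of length $\ell$, with $|\rho_{n+1}-\rho_n|\le\kappa\rho/q$.

We call $m$ the adaptation time. The class $\mathcal R(\rho,m)$ shrinks as $m$ grows, and $\mathcal R_*(\rho,\ell,q)\subset\mathcal R(\rho,q\ell)$. When $q=1$, each $\rho_n\in[\rho,\kappa\rho]$ may be any function of the past.

## III. Asymptotic Properties of the Algorithm

### A. Convergence of $\rho_n$

As in [1, Th. 6], the weight argument of $\chi_n$ is frozen in this subsection, and we omit it.

**(A3)** The sequence $\zeta_n=(\zeta_n^+,\zeta_n^-)$ satisfies (A1) for some filtration. For that filtration, $\{\varpi_n\}$ is a martingale difference sequence with $\sup_n\mathbb E\varpi_n^2<\infty$. On each bounded interval, $\chi_n(\cdot,\zeta)$ is bounded and Lipschitz, uniformly in $n$ and $\zeta$. Finally, $\mathbb E\chi_n(r,\zeta_n^\pm)=\overline\chi(r)$, where $\overline\chi'$ is locally Lipschitz.

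*Theorem 3:* Assume (A3), and let $\rho_0$ be nonrandom. Suppose that $\dot r=-\overline\chi'(r)$, $r(0)=\rho_0$, has a solution on $[0,\infty)$. Put $\rho^\varepsilon(t)=\rho_{\lfloor t/\varepsilon\rfloor}$. For $T\ge1$ and $\varepsilon,\delta\in(0,1]$,

$$\mathbb E\Big[1\wedge\sup_{t\le T}|\rho^\varepsilon(t)-r(t)|^2\Big]\le K\Big(\delta^2+\frac{\varepsilon h^2(1/\varepsilon)}{\delta^2}\Big).$$

Under (3), convergence therefore holds whenever $\delta\to0$ and $\varepsilon/\delta^2\to0$. If $\delta=\varepsilon^a$ with $0<a<1/2$, it holds without (3). This covers the choice $a=1/6$ in [1].

*Proof:* The noise coefficient has a Lipschitz constant of order $1/\delta$, so a direct use of Gronwall's inequality fails. We first use a dyadic decomposition of the kind underlying the stochastic sewing lemma [13].

*Step 1: Truncation.* Multiply $\chi_n$ by a smooth, compactly supported function equal to one within distance two of $r([0,T])$. The iterates are unchanged until their distance from $r(\cdot)$ reaches one, so the quantity to be bounded is unchanged. We may thus assume that all bounds in (A3) are global. With $\mu=\varepsilon/(2\delta)$,

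$$\rho_{n+1}=\rho_n-\varepsilon\overline\chi'(\rho_n)+O(\varepsilon\delta)-\mu g_n(\rho_n,\zeta_n)-\mu\varpi_n,\tag{4}$$

where $g_n(r,\zeta_n)$ is centered for each $r$, and $g_n$ is uniformly bounded and Lipschitz in $r$.

Choose $\nu$ with $T/\varepsilon\le2^\nu<2T/\varepsilon$. Write $h=h(2^\nu)\le Kh(1/\varepsilon)$ and $\eta=\mu/\sqrt\varepsilon$. We may assume that $h\eta$ is below any fixed positive constant, since otherwise the assertion is trivial.

*Step 2: Freezing the LR.* For a dyadic interval $I\subset[0,2^\nu)$ with left endpoint $k$, put

$$W_I=\sum_{n\in I}g_n(\rho_k,\zeta_n),\qquad R_I=\sum_{n\in I}g_n(\rho_n,\zeta_n)-W_I.$$

Let $x=\max_I\|R_I\|_2/|I|$, which is finite. If $|I|=2^{i+1}$, with halves $I',I''$ and midpoint $k'$, then

$$R_I=R_{I'}+R_{I''}+\Gamma_I,\qquad \Gamma_I=\sum_{n\in I''}[g_n(\rho_{k'},\zeta_n)-g_n(\rho_k,\zeta_n)].$$

Summing (4) over $I'$ and applying Proposition 1 to $W_{I'}$ gives

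$$\|\rho_{k'}-\rho_k\|_2\le K2^{i/2}\Delta,\qquad \Delta=\sqrt\varepsilon+\mu\sqrt h+\eta x.$$

A second application, conditional on the past at time $k'$, yields

$$\|\Gamma_I\|_2\le K\sqrt h\,2^i\Delta,\qquad \|\mathbb E_{k'}\Gamma_I\|_2\le K\sqrt h\,2^{3i/2}b(2^i)\Delta.$$

For intervals of equal length, the variables $\Gamma_I-\mathbb E_{k'}\Gamma_I$ are orthogonal. Also, $R_I=0$ for singletons. Hence, if $|I|=2^j$,

$$2^{-j}\|R_I\|_2\le K\sqrt h\,\Delta\sum_{i<j}\big(2^{(i-j)/2}+2^{i/2}b(2^i)\big).$$

Interchanging sums shows that

$$\sum_{i<\nu}2^{i/2}b(2^i)\le4+4\sum_{n\le2^\nu}\phi(n)/n\le4\sqrt h.$$

Thus $x\le Kh\Delta$. Since $h\eta$ is small, $x\le Kh\sqrt\varepsilon$.

*Step 3: Conclusion.* Each $[0,n)$ is a disjoint union of at most one dyadic interval of each length. Using fourth moments for $W_I$ and second moments for $R_I$, we get

$$\Big\|\max_{n\le2^\nu}\Big|\sum_{j<n}g_j(\rho_j,\zeta_j)\Big|\Big\|_2
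\le K\sum_{j\le\nu}\big(2^{(\nu-j)/4}2^{j/2}\sqrt h+2^{(\nu-j)/2}2^jx\big)\le\frac{Kh}{\sqrt\varepsilon}.$$

Doob's inequality bounds the corresponding maximum for $\varpi$ by $K/\sqrt\varepsilon$. Gronwall's inequality, applied to (4), now gives $\|\sup_{t\le T}|\rho^\varepsilon(t)-r(t)|\|_2\le K(\delta+\varepsilon+h\eta)$. ■

### B. Error Bounds on $\theta_k$

**(A4)** We have $\mathbb E\nabla J(\theta,\xi_k)=\nabla\overline J(\theta)$ for all $\theta$ and $k$. There are a function $V\ge0$ and constants $L,\lambda>0$ such that $\nabla V$ and every $\nabla J(\cdot,\xi)$ are $L$-Lipschitz, and

$$[\nabla V(\theta)]'\nabla\overline J(\theta)\ge\lambda V(\theta),\qquad |\nabla J(\theta,\xi)|^2\le L^2(1+V(\theta)).$$

These requirements also occur in [1]. The summability conditions [1, (33)] are dropped.

*Theorem 4:* Assume (A1) and (A4), and fix $p\ge2$. There are $c_0,K>0$ such that the following hold whenever $m\le1/\rho$ and

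$$\mathcal E:=h(m)[\rho+b^2(m)]\le c_0.$$

a) For every $\{\gamma_k\}\in\mathcal R(\rho,m)$ and all $k,n\ge0$,

$$\big(\mathbb E_kV^{p/2}(\theta_{k+n})\big)^{2/p}\le Ke^{-\lambda\rho n/8}V(\theta_k)+K\mathcal E.$$

b) Suppose also that (A2) and (3) hold. Suppose that $\nabla\overline J(\theta^*)=0$ and $V(\theta)\ge c\min\{1,|\theta-\theta^*|^2\}$ for some $\theta^*$ and $c>0$. If $m=q\ell$, then for every $\{\gamma_k\}\in\mathcal R_*(\rho,\ell,q)$ and all $n\ge0$,

$$\mathbb EV(\theta_n)\le Ke^{-\lambda\rho n/8}\mathbb EV(\theta_0)+K[\rho+b_*^2(m)].$$

The proof is in the Appendix. If $m>1/\rho$, part a) applies with $\lfloor1/\rho\rfloor$ in place of $m$, and then $\mathcal E\le K\rho h(1/\rho)$. Part a) does not require a unique minimizer. The lower bound on $V$ in part b) holds in the locally quadratic setting of [1, Corollary 11].

The first corollary extends [1, Th. 10] to slow mixing and a random LR.

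*Corollary 5:* Assume (A1) and (A4). There is a $\bar\rho>0$ such that, for any $\mathcal F_{n\ell}$-measurable $\rho_n\in(0,\bar\rho]$ and $0\le k\le\ell$,

$$\mathbb E_{n\ell}V(\theta_{n\ell+k})\le Ke^{-\lambda\rho_nk/16}V(\theta_{n\ell})+K\rho_nh(1/\rho_n).$$

Under (3), the last term is $O(\rho_n)$.

*Proof:* On $\{2^{-i}\le\rho_n<2^{1-i}\}$, restart at time $n\ell$ and keep the LR constant. Apply Theorem 4 a) with $\rho=2^{-i}$, $m=2^i$, and $\kappa=2$. ■

The second corollary treats the coupled scheme. Here $\widehat G_n$ may depend on the current weights and on all past data.

*Corollary 6:* Assume (A1), (A4), (3), and $\mathbb EV(\theta_0)<\infty$. Let (2) be started in and projected onto $[\rho,\kappa\rho]$. Suppose that $\mathbb E_k|\widehat G_n|\le G$ for $k<(n+1)\ell$, and put $m=\ell\max\{1,\lfloor\rho/(\varepsilon G)\rfloor\}$. If $\rho$ and $1/m$ are sufficiently small, then

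$$\limsup_k\mathbb EV(\theta_k)\le K[\rho+b^2(m)].$$

*Proof:* Any $m$ consecutive steps contain $m/\ell$ updates. Each has size at most $\kappa\rho$ and conditional mean size at most $\varepsilon G$. Hence the LRs belong to $\mathcal R(\rho,m)$. ■

## IV. Examples Attaining the Bounds

Take $J(\theta,\xi_k)=(\theta-X_k)^2/2$, where $X_k\in\{-1,1\}$ is a centered coordinate of $\xi_k$. Let $V(\theta)=\theta^2$, $\theta_0=0$, and $\kappa=3$. Then (A4) and the conditions on $\theta^*=0$ in Theorem 4 b) hold.

*Theorem 7:* There is an absolute constant $c>0$ with the following property. Let $\phi$ be any sequence as in (A1), and let $0<\rho\le1/3$.

a) For each $m$, some noise satisfying (A1) and (A2) and some LRs in $\mathcal R(\rho,m)$ give

$$\limsup_k\mathbb E\theta_k^2\ge c[\rho+b^2(m)].$$

b) For each $\ell$ and $q$, some such noise and some LRs in $\mathcal R_*(\rho,\ell,q)$ give

$$\limsup_k\mathbb E\theta_k^2\ge c[\rho+b_*^2(q\ell)].$$

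These LRs are generated by (2), with $\varepsilon=1/q$ and a quadratic $\overline\chi$.

*Proof:* Independent signs and $\gamma_k\equiv2\rho$ give $\mathbb E\theta_k^2\to\rho/(1-\rho)$. It therefore suffices to attain the second term in each bound.

We use $\gamma_k=\rho(2+w_k)$ with $|w_k|\le1$. Then $|\theta_k|\le1$. Summing $\theta_{k+1}-\theta_k=\gamma_kX_k-\gamma_k\theta_k$ gives

$$3\limsup_k\mathbb E|\theta_k|\ge\limsup_n\frac1n\sum_{k<n}\mathbb E[w_kX_k].\tag{5}$$

### A. The Noise

In part b), set $m=q\ell$. Let $\nu=\lfloor\log_2m\rfloor$. Put $\phi_0=1$, $\phi_j=\phi(2^j)$ for $1\le j\le\nu$, and $\phi_{\nu+1}=0$. For $0\le j\le\nu$, define

$$\alpha_j=\frac{\phi_j-\phi_{j+1}}2,\qquad t_j=2^{j/2}\alpha_j.$$

Then $2^{j/2}\phi_j=2\sum_{i\ge j}2^{(j-i)/2}t_i$. Young's convolution inequality and the monotonicity of $\phi$ give

$$mb(m)\le C\sum_jt_j,\qquad mb_*(m)\le C\Big(\sum_jt_j^2\Big)^{1/2}.\tag{6}$$

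A mark sequence of rate $\pi$ is a two-sided i.i.d. sequence that equals $1$ or $-1$ with probability $\pi/2$ each, and zero otherwise. Attach a mark sequence to each $j$. The sequences will either be all the same or be independent. Let $Z_k^j$ be the last nonzero mark strictly before time $k$, and let $A_k^j\ge1$ be its age.

Given all the marks, let the $X_k$ be independent signs with means

$$\mu_k=\sum_{j=0}^{\nu}\alpha_j2^{-j/2}Z_k^j\,1_{\{A_k^j\le2^j\}}\in[-1/2,1/2].$$

Let $\xi_k$ consist of $X_k$ and the marks at time $k$, and let $\mathcal F_k=\sigma\{\xi_j:j<k\}$. Then (A2) holds and $\mathbb EX_k=0$.

To check (A1), take two pasts at time zero and continue them with the same marks. Their means at time $i\ge0$ differ by at most $2\sum_j\alpha_j2^{-j/2}1_{\{i<2^j\}}$. The relative entropy between signs with means $\mu,\mu'\in[-1/2,1/2]$ is at most $\frac43(\mu-\mu')^2$. By the inequalities of Pinsker and Minkowski, the total variation distance between the two laws of $(\xi_i)_{i\ge n}$ is at most

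$$\Big(\sum_{i\ge n}\Big[2\sum_j\alpha_j2^{-j/2}1_{\{i<2^j\}}\Big]^2\Big)^{1/2}\le2\sum_{j:2^j>n}\alpha_j\le\phi(n).$$

Averaging over one of the two pasts proves (A1).

### B. Example 1: Updates Triggered by the Data

Use one mark sequence of rate $1/m$ for all $j$, and set $w_k=Z_k$. Since $\mathbb E_k|w_{k+1}-w_k|=1/m$, the LRs belong to $\mathcal R(\rho,m)$. Moreover, $P(A_k\le2^j)=1-(1-1/m)^{2^j}\ge2^j/(2m)$. Hence

$$\mathbb E[w_kX_k]=\sum_j\alpha_j2^{-j/2}P(A_k\le2^j)\ge\frac1{2m}\sum_jt_j.$$

Together with (5) and (6), this proves part a).

### C. Example 2: Updates at the Ends of Epochs

Use independent mark sequences of rates $2^{-j}$, and put $Y_k=\operatorname{sgn}(\sum_jt_jZ_k^j)$. In (2), take $\varepsilon=1/q$, $\rho_0=2\rho$, $\varpi_n=0$, and

$$\chi_n(r,\zeta)=\tfrac12(r-2\rho)^2-\rho r\zeta,\qquad \zeta_n^\pm=Y_{(n+1)\ell}.$$

(The choice $\zeta_n^\pm=0$ gives the constant LR used at the start of the proof.) The central difference is exact, so during epoch $n$,

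$$w_k=\varepsilon\sum_{i=0}^{n-1}(1-\varepsilon)^iY_{(n-i)\ell}.$$

Thus $|w_k|\le1$ and $|\rho_{n+1}-\rho_n|\le2\rho/q$, and the LRs belong to $\mathcal R_*(\rho,\ell,q)$.

The signs of the marks are independent of their times, and marks at nonnegative times are independent of $Y_0$. Therefore, for $s\ge0$,

$$\mathbb E[Y_0X_s]=\sum_j\alpha_j2^{-j/2}\,\mathbb E[Y_0Z_0^j]\,P(s<A_s^j\le2^j).$$

Here $\mathbb E[Y_0Z_0^j]\ge0$ by monotonicity, and $P(s<A_s^j\le2^j)\ge e^{-1}(1-s2^{-j})_+$. For $s<m$, we also have $(1-\varepsilon)^{\lfloor s/\ell\rfloor}\ge e^{-1}$. For $n\ge q$, the average of $\mathbb E[w_kX_k]$ over epoch $n$ is thus

$$\frac1m\sum_{s<n\ell}(1-\varepsilon)^{\lfloor s/\ell\rfloor}\mathbb E[Y_0X_s]
\ge\frac1{2e^2m}\,\mathbb E\Big|\sum_jt_jZ_0^j\Big|
\ge\frac1{Cm}\Big(\sum_jt_j^2\Big)^{1/2}.$$

The last step is Khintchine's inequality. Part b) follows from (5) and (6). ■

Table I lists the resulting orders for $\phi(n)=n^{-a}$.

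**TABLE I.** Worst-case error in addition to $\rho$, for small $\rho$ and large $m$

| Mixing exponent | Class $\mathcal R$ | Class $\mathcal R_*$ | Least order of $m$ giving $O(\rho)$ on $\mathcal R_*$ |
|---|---|---|---|
| $a>1/2$ | $m^{-2}$ | $m^{-2}$ | $\rho^{-1/2}$ |
| $a=1/2$ | $m^{-2}\log^2m$ | $m^{-2}\log m$ | $(\rho^{-1}\log(1/\rho))^{1/2}$ |
| $0<a<1/2$ | $m^{-1-2a}$ | $m^{-1-2a}$ | $\rho^{-1/(1+2a)}$ |

## V. Further Remarks

1. In the setting of Theorem 4 b), suppose that $\sum_n\phi^2(n)<\infty$. Epochs of length $\rho^{-1/2}$ then give an $O(\rho)$ error for every rule with values in $[\rho,\kappa\rho]$. This is far shorter than the relaxation time $1/\rho$ of the weights.
2. Some restriction on the speed of adaptation is necessary. In Example 2 with $\phi\equiv0$ and fixed $\ell$ and $\varepsilon$, the error does not vanish as $\rho\to0$, although the noise is one-dependent.
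3. Condition (A1) concerns the whole future of the driving noise, relative to the information used by the algorithm. In [1], mixing is stated separately for each parameter value. We do not cover all nonmixing noises satisfying [1, (33)] or the forgetting condition of [7].
4. Sharpness is claimed under (3). We do not claim that (3), or the factor $h$ when (3) fails, is optimal. As in [1], the results concern training and do not bound the distance between the trained network and the optimal filter.

## Appendix

We start with a standard argument of Ottaviani and John–Nirenberg type. For its use with $\phi$-mixing sequences, see [14].

*Lemma 8:* Let $X_j$, $k\le j<e$, be $\mathcal F_{j+1}$-measurable with $|X_j|\le1$. Write $X[s,t)=\sum_{s\le j<t}X_j$. Suppose that $a\ge1$ and $P_t(|X[t,e)|>a)\le1/4$ for $k\le t\le e$. Then $M=\max_{k\le t\le e}|X[k,t)|$ satisfies $P_k(M>3ia)\le3^{-i}$ for integers $i\ge1$. In particular, $\|M\|_{p,k}\le Ka$.

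*Proof:* Given $t$, let $\tau$ be the first time at which $|X[t,\tau)|>2a$. If $\tau\le e$ and $|X[\tau,e)|\le a$, then $|X[t,e)|>a$. Conditioning at $\tau$ gives $\frac34P_t(\tau\le e)\le\frac14$.

Start at $k$ and restart at each such time. At least $i$ restarts occur with conditional probability at most $3^{-i}$. If fewer occur, then $M\le i(2a+1)\le3ia$. ■

*Proof of Proposition 1.*

*Step 1: Maxima.* Choose $n_0\ge1$ with $\phi(n_0)\le1/8$. Define

$$\sigma(n)=\sup_{k,\,f\in\mathcal C}\|S[k,k+n)\|_2,\qquad H_j=\max\Big\{n_0^2,\max_{i\le j}2^{-i}\sigma^2(2^i)\Big\},\qquad s_j=(2^jH_j)^{1/2}.$$

Then $s_i\le2^{(i-j)/2}s_j$ for $i\le j$. Because some $f_j$ may be zero, every bound over $\mathcal C$ for an interval also holds for its subintervals.

If $e-t\le2^j$, discard the first $n_0$ terms and use (A1) and Chebyshev's inequality. This gives

$$P_t(|S[t,e)|>4s_j)\le\tfrac19+\tfrac18<\tfrac14.$$

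By Lemma 8, the maximal absolute partial sum $M$ on $[t,e)$ satisfies

$$P_t(M>24s_j)\le1/9,\qquad\|M\|_{p,t}\le Ks_j.\tag{7}$$

*Step 2: The conditional mean of a distant block.* Put

$$u_j=\sup_{k,\,f\in\mathcal C}\|\mathbb E_kS[k+2^j,k+2^{j+1})\|_\infty.$$

We replace the block sum by a bounded variable, shortening the block whenever its running sum becomes large.

Fix $k$, $j$, and $f$. Stage zero has $\tau_0=k+2^j$ and $e_0=k+2^{j+1}$. Suppose that stage $i<j$ has been reached, with $e_i-\tau_i\le2^{j-i}$. Let $\tau_{i+1}$ be the first $t\in(\tau_i,e_i]$ with $|S[\tau_i,t)|>24s_{j-i}$. If such a time exists, stage $i+1$ is reached, and we set

$$e_{i+1}=\min\{e_i,\ \tau_{i+1}+2^{j-i-1}\}.$$

Let $D\le j$ be the last stage reached, and put $F=S[\tau_0,e_D)$. Stage $i$ contributes at most $24s_{j-i}+1$ in absolute value, so $|F|\le25\sum_{i\le j}s_i\le86s_j$. Since $F$ depends only on $(\xi_t)_{t\ge k+2^j}$, condition (A1) gives

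$$|\mathbb E_kF-\mathbb EF|\le172s_j\phi(2^j).$$

The discarded part is

$$S[\tau_0,e_0)-F=\sum_{i=1}^j1_{\{D\ge i\}}S[e_i,e_{i-1}).$$

On $\{D\ge i\}$, the interval $[e_i,e_{i-1})$ is known at time $\tau_i$ and is contained in $[\tau_i+2^{j-i},\tau_i+2^{j-i+1})$. The conditional mean of its sum at time $\tau_i$ is therefore at most $u_{j-i}$ in absolute value. By (7), $P_k(D\ge i)\le9^{-i}$.

Thus both the $\mathcal F_k$-conditional mean and the mean of the discarded part are bounded by $\sum_{i=1}^j9^{-i}u_{j-i}$. Since $\mathbb ES[\tau_0,e_0)=0$,

$$u_j\le172s_j\phi(2^j)+2\sum_{i=1}^j9^{-i}u_{j-i}.$$

Induction, using $2\sum_{i\ge1}3^{-i}=1$, yields

$$u_j\le172\sum_{i\le j}3^{i-j}s_i\phi(2^i).\tag{8}$$

*Step 3: Proof of a).* Summing (8) over dyadic blocks gives

$$\beta_j:=\sup_{k,f}\|\mathbb E_kS[k,k+2^j)\|_\infty\le1+C\sum_{i<j}s_i\phi(2^i).\tag{9}$$

We now double the interval, as in [12]. Conditioning at its midpoint gives $\sigma^2(2^{j+1})\le2s_j^2+2s_j\beta_j$. Hence $H_{j+1}\le H_j(1+\beta_j/s_j)$. By (9),

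$$\beta_j/s_j\le2^{-j/2}+C\sum_{i<j}2^{(i-j)/2}\phi(2^i).$$

It follows that $H_j\le K\exp(C\sum_{i<j}\phi(2^i))$.

Take $j=\lceil\log_2n\rceil$. Since $\phi$ is nonincreasing,

$$\sum_{i<j}\phi(2^i)\le2\sum_{t\le n}\frac{\phi(t)}t,\qquad \sum_{i<j}2^{i/2}\phi(2^i)\le2\sum_{t\le n}\frac{\phi(t)}{\sqrt t}.$$

Thus $H_j\le Kh(n)$ for a suitable absolute $C_0$. The two bounds follow from (7) and (9).

To allow random $f$, take a regular conditional law of the noise given $\mathcal F_k$. Outside one null set, the bounds hold for all centered and rescaled rational simple functions over a countable generating algebra. Approximation in $L^p$, under both the conditional and the unconditional law, extends them to all $f\in\mathcal C$ simultaneously.

*Step 4: Proof of b).* We use a resolvent, as in [15], and a quadratic estimate for accretive operators [16], whose short proof we include. By (A2), we may take $k=0$ and use the natural filtration.

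On $L^2(\mathcal F_0)$, let $Q$ be the forward shift followed by $\mathbb E_0$. It is a contraction. With $y=\mathbb E_0f(\xi_0)$, we have $Q^iy=\mathbb E_0f(\xi_i)$. Put $B=(1+1/n)I-Q$ and $x=B^{-1}y$. Then

$$\Big\|\sum_{i<n}Q^iy\Big\|=\Big\|(I-Q^n)x+\frac1n\sum_{i<n}Q^ix\Big\|\le3\|x\|.\tag{10}$$

For $t\ge0$, let $z_t=B^*(t+B^*)^{-1}x$ and $w_t=B^*(t+B^*)^{-2}x$. Because $\langle B^*w,w\rangle\ge0$ for all $w$,

$$-\frac d{dt}\|z_t\|^2=2\langle(t+B^*)w_t,w_t\rangle\ge2t\|w_t\|^2.$$

Hence $\int_0^\infty t\|w_t\|^2dt\le\|x\|^2/2$. Direct integration gives $I=6\int_0^\infty tB^2(t+B)^{-4}dt$, so

$$\|x\|^2=6\int_0^\infty t\langle(t+B)^{-2}y,w_t\rangle\,dt.$$

By the Cauchy–Schwarz inequality and the substitution $s=t+1/n$,

$$\|x\|^2\le18\int_{1/n}^\infty\|s(s+I-Q)^{-2}y\|^2\,\frac{ds}s.\tag{11}$$

Let $\omega(s)=\min\{s,1/s\}$ and $u_{-1}=1$. The coefficient of $Q^i$ in $s(s+I-Q)^{-2}$ is $s(i+1)(1+s)^{-i-2}\le2\omega(s(i+1))$. Grouping the terms dyadically gives

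$$\|s(s+I-Q)^{-2}y\|\le C\sum_{j\ge-1}\omega(2^js)u_j.$$

Put $\nu=\lfloor\log_2n\rfloor$. For $j\le\nu$, use the Cauchy–Schwarz inequality with $\sum_j\omega(2^js)\le4$ and $\int_0^\infty\omega(s)\,ds/s=2$. For $j>\nu$, use $\omega(2^js)\le2^{-j}/s$. Then (11) gives

$$\|x\|^2\le C\sum_{j\le\nu}u_j^2+C\Big(n\sum_{j>\nu}2^{-j}u_j\Big)^2.$$

Let $\Theta^2=\sum_{i=0}^\nu2^i\phi^2(2^i)\le2n^2b_*^2(n)$. Under (3), $s_i\le K2^{i/2}$. By (8) and Young's inequality, $\sum_{j\le\nu}u_j^2\le1+K\Theta^2$. For $j>\nu$, (8) and the monotonicity of $\phi$ give $u_j\le K2^{(j-\nu)/2}\Theta$. Hence $\|x\|\le Knb_*(n)$, and (10) finishes the proof. ■

The next lemma allows the summed functions to change with the data. It uses summation by parts, a familiar device in SA [2], [3].

*Lemma 9:* Assume (A1), and let $N\ge m$ and $p\ge2$. For $k\le j<k+N$, let $F_j(\cdot)$ be an $\mathcal F_j$-measurable random function with $|F_j|\le1$. Suppose that each realization is centered under the law of every $\xi_i$. Suppose also that $|F_j-F_{j-1}|\le d_j$, where $d_j$ is $\mathcal F_j$-measurable and $\mathbb E_t\sum_{j=t+1}^{t+m}d_j\le1$ for $t\ge k$. Here $d_j=0$ for $j\ge k+N$. Then

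$$\Big\|\max_{n\le N}\Big|\sum_{j=k}^{k+n-1}F_j(\xi_j)\Big|\Big\|_{p,k}\le K\sqrt{h(m)}\,\big(\sqrt N+Nb(m)\big).$$

*Proof:* For a subinterval $[t,e)$ of length at most $m$,

$$U[t,e):=\sum_{j=t}^{e-1}F_j(\xi_j)=\sum_{i=t}^{e-1}F_t(\xi_i)+\sum_{j=t+1}^{e-1}\sum_{i=j}^{e-1}(F_j-F_{j-1})(\xi_i).\tag{12}$$

Apply Proposition 1 a) to each sum over $i$, conditioning at its first index. Since $h(n)$ and $nb(n)$ are nondecreasing,

$$\mathbb E_t|U[t,e)|\le K\sqrt{mh(m)},\qquad|\mathbb E_tU[t,e)|\le K\sqrt{h(m)}\,mb(m).$$

By Markov's inequality and Lemma 8, the maximal absolute partial sum on such an interval has conditional $L^p$ norm at most $K\sqrt{mh(m)}$.

Divide $[k,k+N)$ into at most $2N/m$ blocks of length at most $m$. Every partial sum splits into three parts.

- The completed block sums, centered at their left endpoints, form a martingale. Burkholder's inequality bounds the norm of its maximum by $K\sqrt{Nh(m)}$.
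- The conditional means of the completed blocks add up to at most $K\sqrt{h(m)}\,Nb(m)$ in absolute value.
- The largest unfinished block sum has norm at most $K(2N/m)^{1/p}\sqrt{mh(m)}\le K\sqrt{Nh(m)}$.

Adding the three bounds proves the lemma. ■

*Proof of Theorem 4.*

*Part a).* Since $V\ge0$ and $\nabla V$ is $L$-Lipschitz, $|\nabla V|^2\le2LV$. Thus $v=\sqrt V$ is Lipschitz. Put $N=\lceil1/\rho\rceil$ and $g(\theta,\xi)=\nabla J(\theta,\xi)-\nabla\overline J(\theta)$.

In the manner of classical averaging [17], compare (1) with the averaged recursion driven by the same LRs:

$$\bar\theta_k=\theta_k,\qquad\bar\theta_{j+1}=\bar\theta_j-\gamma_j\nabla\overline J(\bar\theta_j).$$

Because $\rho\le c_0$ is small, Taylor's formula and (A4) give $V(\bar\theta_{j+1})\le(1-\lambda\rho/2)V(\bar\theta_j)+K\rho^2$. Hence

$$v(\bar\theta_{k+n})\le e^{-\lambda\rho n/4}v(\theta_k)+K\sqrt\rho.\tag{13}$$

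Subtract the two recursions. Since $\nabla J(\cdot,\xi)$ is Lipschitz and $N\rho\le2$, Gronwall's inequality gives

$$\max_{n\le N}|\theta_{k+n}-\bar\theta_{k+n}|\le e^{2\kappa L}\max_{n\le N}\Big|\sum_{j=k}^{k+n-1}\gamma_jg(\bar\theta_j,\xi_j)\Big|.\tag{14}$$

Let $A=1+v(\theta_k)$. By (13) and (A4), $|g(\bar\theta_j,\cdot)|\le KA$ and $|\bar\theta_{j+1}-\bar\theta_j|\le K\rho A$. Take $F_j$ to be a coordinate of $\gamma_jg(\bar\theta_j,\cdot)/(K_1\rho A)$. Its increments are bounded by

$$d_j=\frac K{K_1}\Big(\frac{|\gamma_j-\gamma_{j-1}|}\rho+\rho\Big).$$

Since $m\rho\le1$, Lemma 9 applies for a large constant $K_1$. The conditional $L^p$ norm of (14) is therefore at most $KA\sqrt{\mathcal E}$. With (13), this yields

$$\|v(\theta_{k+n})\|_{p,k}\le\big(e^{-\lambda\rho n/4}+K\sqrt{\mathcal E}\big)v(\theta_k)+K\sqrt{\mathcal E},\qquad n\le N.\tag{15}$$

Choose $c_0$ so that $e^{-\lambda/4}+K\sqrt{c_0}\le e^{-\lambda/8}$. Iterate (15) over complete windows of length $N\le2/\rho$, and apply it once more to the remaining steps. For all $n$,

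$$\|v(\theta_{k+n})\|_{p,k}\le Ke^{-\lambda\rho n/16}v(\theta_k)+K\sqrt{\mathcal E}.$$

Squaring proves part a).

*Part b).* The additional assumptions imply $|\nabla J(\theta,\xi)-\nabla J(\theta^*,\xi)|\le Kv(\theta)$. This follows from the Lipschitz bound if $|\theta-\theta^*|\le1$, and from the growth bound otherwise. Averaging gives $|\nabla\overline J(\theta)|\le Kv(\theta)$.

In (14), split $g(\bar\theta_j,\cdot)$ into $g(\bar\theta_j,\cdot)-g(\theta^*,\cdot)$ and $g(\theta^*,\cdot)$. For the first part, the preceding argument applies with $A=v(\theta_k)+\sqrt\rho$. Its contribution has conditional $L^2$ norm at most $K\sqrt{\mathcal E}(v(\theta_k)+\sqrt\rho)$.

For the second part, take $F_j=\gamma_jf/(\kappa\rho)$, where $f$ is a normalized coordinate of $g(\theta^*,\cdot)$. The bounds $d_j$ are now nonrandom: they equal $1/q$ at epoch boundaries and zero elsewhere. By (12), Minkowski's inequality, and Proposition 1 b),

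$$\|\mathbb E_tU[t,e)\|_2\le Kmb_*(m)\qquad\text{if }e-t\le m.$$

Use this estimate for the conditional means in the proof of Lemma 9. Since $h$ is bounded, the contribution of the second part has $L^2$ norm at most $K(\sqrt\rho+b_*(m))$. Therefore, for $n\le N$,

$$\|v(\theta_{k+n})\|_2\le\big(e^{-\lambda\rho n/4}+K\sqrt{\mathcal E}\big)\|v(\theta_k)\|_2+K\big(\sqrt\rho+b_*(m)\big).$$

Decreasing $c_0$ if necessary and iterating as before proves part b). ■

## References

[1] H. Qian, G. Yin, and Q. Zhang, "Deep filtering with adaptive learning rates," *IEEE Trans. Autom. Control*, vol. 68, no. 6, 2023, doi: 10.1109/TAC.2022.3183147.

[2] H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York, NY, USA: Springer, 2003.

[3] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Berlin, Germany: Springer, 1990.

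[4] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, "Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning," 2019, *arXiv:1905.11425*.

[5] D. Sarkar, A. Chakrabartty, and V. Aggarwal, "High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence," 2026, *arXiv:2606.26316*.

[6] R. Liu, X. Chen, and Z. Shang, "Statistical inference with stochastic gradient methods under $\phi$-mixing data," 2023, *arXiv:2302.12717*.

[7] G. Fort, A. Juditsky, and J. Liang, "Stochastic mirror descent under dependent observations," 2026, *arXiv:2610.41251*.

[8] J. Dedecker, F. Merlevède, M. Peligrad, and S. Utev, "Moderate deviations for stationary sequences of bounded random variables," 2007, *arXiv:0711.3924*.

[9] H. J. Kushner and J. Yang, "Analysis of adaptive step-size SA algorithms for parameter tracking," *IEEE Trans. Autom. Control*, vol. 40, pp. 1403–1410, 1995.

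[10] W. Zhang, W. Gao, Y. Ye, and M. Udell, "Stochastic gradient methods with online scaling," 2026, *arXiv:2609.11751*.

[11] R. Dorfman and K. Y. Levy, "Adapting to mixing time in stochastic optimization with Markovian data," 2022, *arXiv:2202.04428*.

[12] I. A. Ibragimov, "A remark on the central limit theorem for dependent random variables," *Teor. Veroyatnost. i Primenen.*, vol. 20, pp. 134–140, 1975.

[13] K. Lê, "A stochastic sewing lemma and applications," *Electron. J. Probab.*, vol. 25, 2020.

[14] M. Peligrad, "An invariance principle for $\phi$-mixing sequences," *Ann. Probab.*, vol. 13, pp. 1304–1313, 1985.

[15] M. Maxwell and M. Woodroofe, "Central limit theorems for additive functionals of Markov chains," *Ann. Probab.*, vol. 28, pp. 713–724, 2000.

[16] A. McIntosh, "Operators which have an $H_\infty$ functional calculus," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 14, pp. 210–231, 1986.

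[17] R. Z. Khasminskii, "On stochastic processes defined by differential equations with a small parameter," *Theory Probab. Appl.*, vol. 11, pp. 211–228, 1966.
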